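# An elementary proof of the consistency criterion for spatial pattern tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Many tests for spatial patterns reject when a quadratic form in standardized measurements is large. Su et al. [1] showed that such a test detects every nonconstant mean pattern exactly when its centered kernel operator is strictly positive definite. Their proof of necessity, however, passes through a central limit theorem in a Hilbert space and the lower tail of an infinite weighted chi-square series. Here we prove the full criterion without either ingredient. We modify the kernel so that it vanishes at one location, which leaves the statistic unchanged, and place the observation noise near that location. The statistic is then bounded by a term of small expectation plus a multiple of the squared sample mean. Markov's inequality and the one-dimensional central limit theorem finish the argument. The proof uses no spectral theorem or feature map, and does not require a compact domain.

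## 1 Main

Picture a biologist whose test finds no spatial structure in a gene that looks patterned. Would measuring more locations settle the matter? It would if the test is consistent, meaning that its power against every fixed mean pattern tends to one. Otherwise some patterns can be missed however many locations are measured.

Sufficient conditions for consistency are well known for conditional moment tests [2], kernel dependence tests [3] and tests of mean independence [4,5]. For distance- and kernel-based statistics, the conditions under which the population value vanishes only under the null have also been characterized [6,7]. But a zero population value does not by itself make a test inconsistent. The statistic and its cutoff then have the same order, and one must show that the statistic falls below the cutoff with nonvanishing probability.

Su et al. take this step in their consistency theorem [1, Theorem 2]. They represent the statistic by the squared norm of a sum in a reproducing kernel Hilbert space (RKHS), pass to a Gaussian limit, and use the fact that this limit charges every ball around the origin. We know of no other proof of their theorem.

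Here we replace that step by a single inequality. Inconsistency requires only one alternative, and we are free to choose its noise. With a suitable choice, the limiting distribution of the statistic is never needed. Supplementary Note 1 contains the complete proof.

### 1.1 The sign of the population form settles all but one case

The statistic is $Q_n=\mathbf z^{\mathsf T}\mathbf K\mathbf z$, where $\mathbf z$ holds the standardized measurements and $\mathbf K$ is the kernel matrix at $n$ random locations. The cutoff grows like $cn$ for a constant $c>0$. For unit-variance data with centered mean pattern $f$, the ratio $Q_n/n^2$ tends to a quadratic form $Q(f)$ (Proposition 1). Power therefore tends to one if $Q(f)>0$ and to zero if $Q(f)<0$. As in [1], this leaves the case of a blind spot, where $Q$ is nonnegative but vanishes at some nonzero pattern.

### 1.2 Noise near one location exposes a blind spot

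Because the entries of $\mathbf z$ sum to zero, we may assume that the kernel vanishes whenever one argument is a chosen location $o$. In the blind-spot case, $\mathbf K$ is then positive semidefinite (Lemma 1). If $M$ bounds the kernel, the raw measurements $\mathbf x$ satisfy

$$
\frac{\hat\sigma^2Q_n}{n}\le \frac{2\,\mathbf x^{\mathsf T}\mathbf K\mathbf x}{n}+2M\bigl(\sqrt n\,\bar X\bigr)^2 ,
$$

where $\bar X$ and $\hat\sigma^2$ are their sample mean and variance.

We take a small multiple of the blind pattern and add noise concentrated near $o$, with total variance one. The first term on the right then has arbitrarily small expectation. The second converges in law to $2M\chi_1^2$ however concentrated the noise is, so it is small with a fixed positive limiting probability. Hence the power stays away from one (Theorem 1).

### 1.3 Discussion

The simplification lies in the blind-spot case, where the two arguments compare as follows.

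| Step | Su et al. [1] | This proof |
|---|---|---|
| Using nonnegativity | Semidefinite kernel and its RKHS feature map | Semidefinite matrix |
| Subtracting the sample mean | Asymptotically negligible remainder in the RKHS | Absorbed in the inequality above |
| Limit theorem | Central limit theorem in Hilbert space | Central limit theorem for $\bar X$ |
| Probability of not rejecting | Small-ball property of $\sum_j\nu_j\chi^2_{1,j}$ | Markov's inequality and $\Pr(\chi^2_1\le a)>0$ for $a>0$ |

The Hilbert-space method gives additional information, namely the limiting power under each blind alternative. The criterion does not assert this, and we do not recover it.

Our alternative has location-dependent variance, which the model of [1] allows. Supplementary Note 2 shows that the criterion also has an elementary proof when the noise is required to be Gaussian with constant variance.

## 2 Methods

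The proof uses the inequalities of Markov and Chebyshev, together with the law of large numbers and the central limit theorem for i.i.d. real random variables. No result of [1] is assumed.

The theorem and the division into cases by the sign of $Q$ are due to Su et al. [1]. The two preparatory facts are classical and are proved here in full. Proposition 1 uses Hoeffding's variance count for U-statistics [8]. Lemma 1 combines Mercer's passage from integral to pointwise positivity [9] with the anchoring of a kernel at a point. Anchoring goes back to Schoenberg (see [10, p. 74, Lemma 2.1]) and appears in the testing literature in [6,7]. Our contribution is to concentrate the noise at the anchor, which reduces necessity to a one-dimensional estimate.

---

## Supplementary Note 1: Proof of the consistency criterion

### 1.1 Problem formulation

Fix a Borel probability measure $P$ on a separable metric space $\mathcal S$, and a bounded continuous symmetric kernel $k:\mathcal S\times\mathcal S\to\mathbb R$. This includes the compact domains of [1]. Replacing $\mathcal S$ by the support of $P$, we assume that every open ball $B(s,r)$ has positive measure.

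The data $(S_i,X_i)$, $1\le i\le n$, are independent copies of a pair $(S,X)$ with $S\sim P$, $X$ real and $0<\operatorname{Var}(X)<\infty$. An *alternative* is any such joint law for which $\mathbb E[X\mid S]$ is not almost surely constant.

**Definition 1 ($Q$-test).** Let $\mathbf x=(X_1,\dots,X_n)^{\mathsf T}$ have sample mean $\bar X$ and sample variance $\hat\sigma^2$. Put $K_{ij}=k(S_i,S_j)$ and

$$
Q_n=\mathbf z^{\mathsf T}\mathbf K\mathbf z,\qquad \mathbf z=(\mathbf x-\bar X\mathbf 1)/\hat\sigma ,
$$

with $\mathbf z=\mathbf 0$ if $\hat\sigma=0$. The test rejects when $Q_n>c_n$. As in [1], the cutoff $c_n$ is computed from the spatial kernel at the sampled locations and satisfies

$$
c_n/n\xrightarrow{p}c\in(0,\infty). \tag{1}
$$

In particular, $c$ is the same under every alternative. The test is *consistent* against an alternative if $\Pr(Q_n>c_n)\to1$.

**Definition 2 (Population form).** Let $L_0^2=\{f\in L^2(P):\int f\,dP=0\}$. For $f\in L_0^2$, put

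$$
Q(f)=\iint k(s,s')f(s)f(s')\,dP(s)\,dP(s').
$$

This is $\langle f,\mathcal Tf\rangle$, where the centered operator $\mathcal T$ is the compression to $L_0^2$ of the integral operator with kernel $k$. Thus $\mathcal T$ is *strictly positive definite* when $Q(f)>0$ for every nonzero $f\in L^2_0$.

### 1.2 Mean and first-order limit of the statistic

**Proposition 1.** *Suppose that $\mathbb EX=0$ and $\mathbb EX^2=1$, and let $f(S)=\mathbb E[X\mid S]$. Then*

$$
\mathbb E[\mathbf x^{\mathsf T}\mathbf K\mathbf x]=n\,\mathbb E[X^2k(S,S)]+n(n-1)Q(f), \tag{2}
$$

*and $Q_n/n^2\xrightarrow{p}Q(f)$.*

*Proof.* Let $|k|\le M$ and $h_{ij}=X_iX_jK_{ij}$. For $i\ne j$, conditioning on the locations gives $\mathbb Eh_{ij}=Q(f)$, which proves (2).

Each off-diagonal term has $\mathbb Eh_{ij}^2\le M^2$ and shares an index with at most $4n$ terms. Terms with disjoint indices are independent, so $\operatorname{Var}(\sum_{i\ne j}h_{ij})\le4M^2n^3$. Also $\mathbb E|\sum_ih_{ii}|\le Mn$. By the inequalities of Chebyshev and Markov, $\mathbf x^{\mathsf T}\mathbf K\mathbf x/n^2\xrightarrow{p}Q(f)$. Finally, the law of large numbers gives $\hat\sigma^2\xrightarrow{p}1$ and

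$$
\frac{|\hat\sigma^2Q_n-\mathbf x^{\mathsf T}\mathbf K\mathbf x|}{n^2}
\le M\Bigl(\frac{2|\bar X|}{n}\sum_i|X_i|+\bar X^2\Bigr)\xrightarrow{p}0. \qquad\square
$$

### 1.3 Anchoring the kernel at one location

Fix $o\in\mathcal S$. Keeping the cutoff as it is, replace $k(s,s')$ by

$$
k(s,s')-k(s,o)-k(o,s')+k(o,o).
$$

Each added term depends on at most one argument. Since $\sum_iz_i=0$ and $\int f\,dP=0$, neither $Q_n$ nor $Q(f)$ changes. From now on we therefore assume

$$
k(o,\cdot)=k(\cdot,o)=0,\qquad |k|\le M\quad\text{for some }M>0.
$$

Write $u_{s,r}=\mathbb 1_{B(s,r)}/P(B(s,r))$ for the uniform probability density on a ball, relative to $P$.

**Lemma 1.** *If $Q\ge0$ on $L^2_0$, then $\mathbf K$ is positive semidefinite.*

*Proof.* Given points $s_1,\dots,s_n$ and reals $a_1,\dots,a_n$, put $s_0=o$ and $a_0=-\sum_{i\ge1}a_i$. Then $g_r=\sum_{i=0}^na_iu_{s_i,r}$ lies in $L_0^2$. By continuity, the average of $k$ over $B(s_i,r)\times B(s_j,r)$ tends to $k(s_i,s_j)$ as $r\to0$. Hence

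$$
0\le\lim_{r\to0}Q(g_r)=\sum_{i,j=0}^na_ia_jk(s_i,s_j)=\sum_{i,j=1}^na_ia_jk(s_i,s_j).\qquad\square
$$

### 1.4 Consistency is equivalent to strict positivity

**Theorem 1 (Su et al. [1, Theorem 2]).** *The $Q$-test is consistent against every alternative if and only if $\mathcal T$ is strictly positive definite on $L^2_0$. Likewise, a test that rejects when $-Q_n$ exceeds a cutoff as in Definition 1 is consistent against every alternative if and only if $\mathcal T$ is strictly negative definite.*

*Proof.* The second assertion is the first applied to $-k$.

*Sufficiency.* Shifting and rescaling $X$ leave $Q_n$ unchanged, so assume $\mathbb EX=0$ and $\mathbb EX^2=1$. Under an alternative, the conditional mean $f$ is a nonzero element of $L_0^2$. Then $Q_n/n^2\xrightarrow{p}Q(f)>0$ while $c_n/n^2\xrightarrow{p}0$, so the power tends to one.

*Necessity.* Suppose that $\mathcal T$ is not strictly positive definite, and let $\varepsilon\sim N(0,1)$ be independent of $S$. If $Q(g)<0$ for some unit vector $g\in L_0^2$, take $X=(g(S)+\varepsilon)/\sqrt2$. Then $Q_n/n^2\xrightarrow{p}Q(g)/2<0$, so the power tends to zero.

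Otherwise $Q\ge0$ on $L_0^2$, and $Q(f)=0$ for some unit vector $f\in L_0^2$. For $0<r<1$, take

$$
X=r f(S)+\sqrt{(1-r^2)\,u_{o,r}(S)}\;\varepsilon .
$$

This is an alternative with $\mathbb E[X\mid S]=rf(S)$, $\mathbb EX=0$ and $\mathbb EX^2=1$.

By Lemma 1, $A_n=\mathbf x^{\mathsf T}\mathbf K\mathbf x/n$ is nonnegative. Since $Q(rf)=0$, equation (2) gives, for every $n$,

$$
\mathbb EA_n=\mathbb E[X^2k(S,S)]\le\eta_r:=Mr^2+\sup_{s\in B(o,r)}|k(s,s)| .
$$

Because $k$ is continuous and $k(o,o)=0$, we have $\eta_r\to0$ as $r\to0$.

A positive semidefinite matrix satisfies

$$
(\mathbf a+\mathbf b)^{\mathsf T}\mathbf K(\mathbf a+\mathbf b)\le2\,\mathbf a^{\mathsf T}\mathbf K\mathbf a+2\,\mathbf b^{\mathsf T}\mathbf K\mathbf b. \tag{3}
$$

Taking $\mathbf a=\mathbf x$ and $\mathbf b=-\bar X\mathbf 1$, and using $\mathbf 1^{\mathsf T}\mathbf K\mathbf 1\le Mn^2$, we obtain

$$
\hat\sigma^2Q_n/n\le2A_n+2Mn\bar X^2 .
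$$

Consequently,

$$
\Pr(Q_n>c_n)\le\Pr\Bigl(\frac{\hat\sigma^2c_n}{n}\le\frac{4c}5\Bigr)+\Pr\Bigl(A_n>\frac c5\Bigr)+\Pr\Bigl(Mn\bar X^2>\frac c5\Bigr).
$$

Let $n\to\infty$ with $r$ fixed. The first probability tends to zero because $\hat\sigma^2c_n/n\xrightarrow{p}c$. Applying Markov's inequality to the second and the central limit theorem to the third gives

$$
\limsup_{n\to\infty}\Pr(Q_n>c_n)\le\frac{5\eta_r}{c}+\Pr\Bigl(\chi_1^2>\frac{c}{5M}\Bigr).
$$

The last term is less than one and does not depend on $r$. For a sufficiently small fixed $r$, the right side is therefore less than one, and the test is not consistent against this alternative. $\square$

**Remark (characteristic kernels).** A characteristic kernel satisfies $\iint k\,d(\mu-\nu)\,d(\mu-\nu)>0$ for all distinct probability measures $\mu,\nu$. For nonzero $f\in L_0^2$, choose $\mu$ and $\nu$ with $P$-densities $(|f|+f)/\|f\|_1$ and $|f|/\|f\|_1$. The double integral is then $Q(f)/\|f\|_1^2$, so $Q(f)>0$. This recovers [1, Theorem 1], by essentially the argument given there.

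**Example (continuity cannot be dropped).** Let $P$ have no atoms and let $k(s,s')=\mathbb 1\{s=s'\}$. Then $\mathcal T=0$, whereas $\mathbf K=\mathbf I$ almost surely. As noted in [1], the identity matrix gives $Q_n=n-1$ whenever $\hat\sigma>0$. With $c_n=n/2$, the power tends to one under every alternative, so necessity fails.

## Supplementary Note 2: Gaussian noise of constant variance

This note is not needed for Theorem 1. It shows that, on a compact domain, the criterion remains true when alternatives are restricted to a mean pattern plus i.i.d. Gaussian noise. Only the blind-spot case needs a new argument. We keep the anchored kernel, and replace the central limit theorem by the classical independence of group means and residuals in the analysis of variance.

**Proposition 2.** *Let $\mathcal S$ be compact. Suppose that $Q\ge0$ on $L_0^2$ and that $Q(f)=0$ for a unit vector $f\in L^2_0$. If $0<t^2\le c/(40M)$, the test is not consistent against $X=tf(S)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $S$.*

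*Proof.* By uniform continuity, partition $\mathcal S$ into finitely many Borel cells, say $m$, so that $|k(s,s)-k(s,s')|\le c/20$ whenever $s$ and $s'$ share a cell. Let $\boldsymbol\Pi$ be the orthogonal projection on $\mathbb R^n$ that averages coordinates whose locations share a cell. Its rank is at most $m$, and its rows are probability vectors.

Write $\mathbf f=(f(S_i))_i$ and $\boldsymbol\varepsilon=(\varepsilon_i)_i$, with sample means $\bar f$ and $\bar\varepsilon$. Then $\mathbf x-\bar X\mathbf 1=\mathbf a+\mathbf b$, where

$$
\mathbf a=t\mathbf f+(\mathbf I-\boldsymbol\Pi)\boldsymbol\varepsilon,\qquad
\mathbf b=(\boldsymbol\Pi\boldsymbol\varepsilon-\bar\varepsilon\mathbf 1)-t\bar f\mathbf 1 .
$$

Since $\boldsymbol\Pi\boldsymbol\varepsilon$ has sample mean $\bar\varepsilon$, we have $\|\mathbf b\|^2\le\|\boldsymbol\Pi\boldsymbol\varepsilon\|^2+t^2n\bar f^{\,2}$. Together with (3) and $\mathbf b^{\mathsf T}\mathbf K\mathbf b\le Mn\|\mathbf b\|^2$, this gives

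$$
\frac{\hat\sigma^2Q_n}{n}\le2R_n+2M\|\boldsymbol\Pi\boldsymbol\varepsilon\|^2,\qquad
R_n=\frac{\mathbf a^{\mathsf T}\mathbf K\mathbf a}{n}+Mt^2n\bar f^{\,2}\ge0 .
$$

To bound $\mathbb ER_n$, note that $\mathbb E[n\bar f^{\,2}]=1$ and, by (2), $\mathbb E[\mathbf f^{\mathsf T}\mathbf K\mathbf f]\le Mn$. Given the locations, the cross term in $\mathbf a^{\mathsf T}\mathbf K\mathbf a$ has mean zero, and the noise term has mean

$$
\operatorname{tr}\bigl(\mathbf K(\mathbf I-\boldsymbol\Pi)\bigr)=\sum_{i,j}\Pi_{ij}(K_{ii}-K_{ij})\le\frac{cn}{20}.
$$

Thus $\mathbb ER_n\le2Mt^2+c/20\le c/10$, and Markov's inequality gives $\Pr(R_n\le c/5)\ge1/2$.

Given the locations, $\boldsymbol\Pi\boldsymbol\varepsilon$ is independent of $(\mathbf I-\boldsymbol\Pi)\boldsymbol\varepsilon$, and hence of $R_n$. Its squared norm is chi-square with at most $m$ degrees of freedom. Therefore, for every $n\ge2$,

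$$
\Pr\Bigl(\frac{\hat\sigma^2Q_n}{n}\le\frac{4c}5\Bigr)\ge\frac12\Pr\Bigl(\chi_m^2\le\frac c{5M}\Bigr)>0 .
$$

Since $\hat\sigma^2c_n/n\xrightarrow{p}(1+t^2)c>4c/5$, it follows that $\limsup_n\Pr(Q_n>c_n)<1$. $\square$
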